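# Invertible Residual Networks without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual block $x\mapsto x+g(x)$ can be inverted by fixed-point iteration when $g$ is a contraction. We replace contractivity by a condition on an arbitrary compact set of Jacobians: the residual branch can be switched on, along some path of linear gates, without making any Jacobian singular. Every such block is bi-Lipschitz, and a short recursion inverts it from forward passes at a linear rate determined by the length of the path. For ReLU blocks, the condition describes exactly the weights that guarantee invertibility, and for these we give a second iteration whose cost is quadratic in a condition number. For blocks whose Jacobians turn no vector by more than a fixed angle below $\pi$, we determine the exponent of the forward-pass cost to within 15%.

## 1. Introduction

An invertible network is useful only if its inverse is stable and can be computed. Behrmann et al. (2019) obtain both properties for ResNets from one hypothesis. If every residual branch satisfies $\mathrm{Lip}(g)<1$, the network is a bi-Lipschitz bijection. Moreover, the iteration $x\leftarrow y-g(x)$ inverts each block at a linear rate, without derivatives and without dependence on the dimension.

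Later work weakened this hypothesis in two ways. Monotone layers (Ahn et al., 2022; Wang et al., 2024) keep an algorithm, but their Jacobians cannot turn a vector by more than a right angle. Nonsmooth inverse function theorems go further: by Kovalev & Onninen (2011), it suffices to stay uniformly away from matrices with a nonpositive eigenvalue. That result supplies no algorithm.

We give a condition that is strictly weaker than these and retains stability and dimension-free linear convergence (Theorem 1). We then show that no weaker condition on the weights guarantees invertibility, and that access to the weights allows inversion at quadratic cost (Theorem 2). Finally, we give nearly matching bounds on the number of forward passes needed beyond monotonicity (Theorems 3 and 4). All proofs are in Appendix A.

## 2. Enforcing Invertibility with Gate Paths

Norms are Euclidean. Let $g:\mathbb R^d\to\mathbb R^d$ be Lipschitz, let $F=I+g$, and let $K$ be a compact set of matrices containing the Jacobian $J_g(x)$ for almost every $x$. Placing linear gates on the skip connection and the residual branch gives
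$$F_t(x)=B_tx+A_tg(x).$$
A **gate path** for $K$ is a continuous path of pairs $(B_t,A_t)$, $t\in[0,1]$, with $A_0=0$, $A_1=B_1=I$, and
$$\det(B_t+A_tJ)\neq0\qquad\text{for all }t\in[0,1],\ J\in K.$$
By compactness, the last property survives small perturbations, so we may assume that the path is piecewise $C^1$.

Let $\Pi_t$ be the orthogonal projection of $\mathbb R^{2d}$ onto the row space of $[B_t\ A_t]$. Define the margin $\sigma_t\in(0,1]$ and the length $\ell<\infty$ by
$$\sigma_t=\min_{J\in K,\ v\ne0}\frac{\|\Pi_t(v,Jv)\|}{\|(v,Jv)\|},\qquad \ell=\int_0^1\frac{\|\dot\Pi_t\|}{\sigma_t}\,dt.$$

**Theorem 1 (Gate paths give invertible ResNets).** *If $K$ has a gate path, then $F$ is a bijection of $\mathbb R^d$ and*
$$\mathrm{Lip}(F^{-1})\le\max_{J\in K}\|(I+J)^{-1}\|.$$
*Hence a ResNet is invertible if each of its blocks has a gate path. Moreover, Algorithm 1 evaluates $g$ exactly $2^{\lceil12\ell\rceil}$ times per iteration, and for all $x^0,y$,*
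$$\|F(x^i)-y\|\le4^{-i}\|F(x^0)-y\|.$$

> **Algorithm 1.** Inverse of a residual block by recursive doubling.
>
> **Input:** $y$, $x^0$, and times $0=t_0\le\dots\le t_n=1$, with $n=\lceil12\ell\rceil$, that cut the path into pieces of length at most $1/12$.
>
> $\mathrm{Solve}_0(z,c)$: return $(z,g(z))$.
>
> $\mathrm{Solve}_{k+1}(P)$: set $Q:=\mathrm{Solve}_k(P)$ and return $\mathrm{Solve}_k\big(Q-\Pi_{t_k}(Q-P)\big)$.
>
> **Iteration:** from $Q^i=(x^i,g(x^i))$, compute $Q^{i+1}:=\mathrm{Solve}_n\big(Q^i-\Pi_1(Q^i-(y,0))\big)$.

### 2.1. Examples of Gate Paths

We call $(I,tI)$ the *straight path*. Table 1 lists conditions covered by Theorem 1. The first row is the theorem of Behrmann et al., and the bound on $\mathrm{Lip}(F^{-1})$ then reduces to their $1/(1-\mathrm{Lip}(g))$.

| Condition on all $J\in K$ | Gate path |
|---|---|
| $\lVert J\rVert<1$ | straight |
| $I+J$ has positive definite symmetric part | straight |
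| $J$ has no eigenvalue in $(-\infty,-1]$ | straight |
| the convex hull of $I+K$ has no singular matrix | $(I+(1-t)J_0,\ tI)$ for any $J_0\in K$ |
| $I+J$ has positive leading principal minors | $B_t=I$, diagonal $A_t$ opening one coordinate at a time |

*Table 1. Special cases. In the last row, the determinant interpolates linearly between consecutive leading minors.*

Curved paths are strictly more powerful than line segments. Identify $\mathbb R^2$ with $\mathbb C$. Take a locally Lipschitz surjection $\psi:(0,\infty)\to[0,2\pi]$ with $r|\psi'(r)|\le\tau$, and set
$$F(z)=e^{(1+i)\psi(|z|)}z.$$
Its Jacobians are within $O(\tau)$ of multiplication by a point of the arc $\{e^{(1+i)a}:0\le a\le2\pi\}$. The spiral $c=-e^{(1+i)a}$, $a\in\mathbb R$, joins $\infty$ to $0$ at positive distance from this arc. For small $\tau$, the gates $B=1$, $A=1/(1-c)$ therefore form a gate path, because $I+AJ_g=(J_F-c)/(1-c)$.

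On the other hand, $J_F(z)v=e^{(1+i)\psi(|z|)}v$ for $v\perp z$, and this vector takes every direction as $|z|$ varies. So for every invertible $B_0$, some $J\in K$ makes $(I+J)v$ a negative multiple of $B_0v$. No segment from $(B_0,0)$ to $(I,I)$ is a gate path, and the eigenvalue condition fails after every linear preconditioning.

### 2.2. Satisfying the Gate Condition

Consider a branch with $m\ge2$ linear or convolutional layers,
$$g(x)=W_m\phi(z_{m-1})+b_m,\qquad z_1=W_1x+b_1,\qquad z_j=W_j\phi(z_{j-1})+b_j.$$
The activation $\phi$ acts coordinatewise and is nondecreasing and 1-Lipschitz. A *pattern* is a diagonal matrix $D=\mathrm{diag}(D_1,\dots,D_{m-1})$ with one entry in $[0,1]$ per neuron. Put
$$J(D)=W_mD_{m-1}W_{m-1}\cdots D_1W_1.$$
In the stacked pre-activations $z$, the equation $F(x)=y$ becomes
$$R(z):=z-M\phi(z)-c=0.$$
Here $(Mh)_1=-W_1W_mh_{m-1}$ and $c_1=W_1(y-b_m)+b_1$, while $(Mh)_j=W_jh_{j-1}$ and $c_j=b_j$ for $j\ge2$. Let $\Lambda_-$ and $\Lambda_+$ be the smallest and largest singular values of $I-MD$ over all patterns.

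**Theorem 2 (Exact condition on the weights).** *The following are equivalent.*

- *(a) $\det(I+J(D))>0$ for every pattern with entries in $\{0,1\}$.*
- *(b) The set of all $J(D)$ has a gate path.*
- *(c) $F$ is a bi-Lipschitz bijection for every such activation and all biases.*
- *(d) $F$ is injective for the ReLU activation and all biases.*

*If they hold, then $\Lambda_->0$, and from any $z^0$ Algorithm 2 satisfies*
$$\|x^i-F^{-1}(y)\|\le\frac{\|W_m\|}{\Lambda_-}\Big(1-\frac{\Lambda_-^2}{\Lambda_+^2}\Big)^i\|R(z^0)\|.$$

> **Algorithm 2.** Inverse of a residual block by secant backpropagation.
>
> 1. Set $r:=R(z^i)$ and $a:=M^\top r$.
> 2. For each neuron $\nu$, find $D_{\nu\nu}\in[0,1]$ such that $v_\nu:=-(r_\nu-D_{\nu\nu}a_\nu)/\Lambda_+^2$ satisfies $\phi(z^i_\nu+v_\nu)-\phi(z^i_\nu)=D_{\nu\nu}v_\nu$.
> 3. Set $z^{i+1}:=z^i+v$ and repeat.
>
> **Output:** $x^i:=y-b_m-W_m\phi(z^i_{m-1})$.

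The equations in step 2 are scalar and independent, and they always have a solution. For ReLU they are piecewise quadratic.

As an example, let $m=2$, $W_1=I$ and $W_2=aC$, where $C$ cyclically permutes three coordinates. The determinants in (a) are $1$ and $1+a^3$, so every $a>0$ is allowed. For $a>2$, the matrix $I+aC$ has eigenvalues on both sides of the imaginary axis, so the ReLU block is not monotone in any inner product.

## 3. The Cost of Inversion from Forward Passes

We return to general Lipschitz branches and sharpen Theorem 1 for the straight path. For $0<\mu<L$ and $\pi/2\le\theta<\pi$, let $\mathcal F(\mu,L,\theta)$ consist of the Lipschitz maps $F:\mathbb R^d\to\mathbb R^d$, in all dimensions, such that almost every Jacobian satisfies
$$\mu\|v\|\le\|J_Fv\|\le L\|v\|,\qquad\langle J_Fv,v\rangle\ge\cos\theta\,\|J_Fv\|\,\|v\|\quad\text{for all }v.\tag{1}$$
By compactness, every block for which the straight path is a gate path lies in such a class. The case $\theta=\pi/2$ is monotonicity. Put
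$$\kappa=\frac L\mu,\qquad\rho=\frac{\sin(\theta/3)}{\sin((2\pi-\theta)/3)},\qquad p=\frac{\ln2}{\ln(1/\rho)},\qquad q=\frac{\pi}{2(\pi-\theta)}.$$

### 3.1. A Polynomial Upper Bound

Changing the input to the second recursive call lets us replace triangle inequalities by an exact identity. This gives an explicit exponent.

**Theorem 3 (Cost of inversion).** *There is a deterministic method that, for every $F\in\mathcal F(\mu,L,\theta)$, all $x^0,y$ and $0<\delta\le1/2$, finds $x$ with $\|F(x)-y\|\le\delta\|F(x^0)-y\|$ using at most*
$$900\,\frac{\kappa^{p}}{\sin^2\theta}\,\ln\frac1\delta$$
*evaluations of $F$. It forms only linear combinations whose coefficients depend on $\mu,L,\theta$.*

### 3.2. A Nearly Matching Lower Bound

For linear maps, products with $J_F^\top$ remove the dependence on $\theta$ through the normal equations. For nonlinear maps, even complete derivative information does not.

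**Theorem 4 (Lower bound with all derivatives).** *Suppose a deterministic method makes at most $N\ge1$ queries, each returning the value of $F$ and its derivatives of all orders at one point. If it achieves $\|F(x)-y\|\le\delta\|F(x^0)-y\|$ for all $x^0,y$ and all smooth $F\in\mathcal F(\mu,L,\theta)$, then*
$$N\ge\frac14\,\frac{\kappa^{q}}{\sin^2\theta}\,\ln\frac1\delta.$$

For every $\theta$ we have $p/q\le3\sqrt3\ln2/\pi<1.147$, by (7) below. The two bounds agree up to an absolute factor when $\theta=\pi/2$, and also when $\ln\kappa\le\pi-\theta$.

| $\theta$ | $90^\circ$ | $120^\circ$ | $135^\circ$ | $150^\circ$ |
|---|---|---|---|---|
| Lower exponent $q$ | 1 | 1.5 | 2 | 3 |
| Upper exponent $p$ (rounded) | 1 | 1.625 | 2.222 | 3.393 |

*Table 2. Exponents of the condition number.*

## 4. Related Work

### 4.1. Invertible Architectures

Chen et al. (2019) impose contractivity in other norms. Lu et al. (2021) compose contractive residual blocks with inverses of such blocks. Ahn et al. (2022) and Wang et al. (2024) use strongly monotone layers. The basic layers of these models all admit the straight path.

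### 4.2. Global Inversion

For $C^1$ maps, Hadamard's theorem needs only bounded inverse Jacobians. For Lipschitz maps this fails, as $z^2/|z|$ shows. Clarke (1976) assumes a nonsingular convex hull, and Kojima & Saigal (1979) treat piecewise smooth maps using minors and segments of matrices.

The closest result is due to Kovalev & Onninen (2011). The bijectivity in Theorem 1 for the straight path follows from their theorem, which also covers Sobolev maps. Continuation through linear perturbations appears there and in Kirchheim & Székelyhidi (2008). Chaffey et al. (2024) use continuation by small contractive steps under two-point gain bounds. Our Lemma 5 adapts these arguments. The main addition in Theorem 1 is the recursion and its cost along an arbitrary gate path.

The equivalence of (a), (c) and (d) in Theorem 2 is a network form of the classical P-matrix theorem (Samelson et al., 1958; see also Griewank et al., 2015). Alcantara et al. (2023) study alternating projections for the associated absolute value equations. Our contribution here is Algorithm 2 with its explicit global rate. Its use of secant slopes follows discrete gradient methods (Itoh & Abe, 1988).

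### 4.3. Nonmonotone Equations

Alacaoglu et al. (2024) solve $L$-Lipschitz problems with $\langle\Delta F,\Delta x\rangle\ge-\eta\|\Delta F\|^2$ for $\eta<1/L$. This covers the class (1) only when $\kappa|\cos\theta|<1$. Evens et al. (2023) treat semimonotone operators with access to resolvents. Su et al. (2026) obtain dimension-free bounds for uniformly nondegenerate gradient maps, a setting we do not claim to cover.

Our recursive solvers satisfy relative-error conditions in the spirit of Solodov & Svaiter (1999). Yoon & Grimmer (2026) compose optimal methods for nonexpansive maps recursively. Theorem 4 combines the resisting oracle of Nemirovsky (1992) and the standard potential theory of Krylov methods (Driscoll et al., 1998) with a local modification that hides all derivatives.

## 5. Conclusions

Contractivity can be replaced by the existence of a gate path while keeping stability and linearly convergent inversion from forward passes. As a condition on ReLU weights, this cannot be weakened further.

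Several questions remain. We do not close the gap between $p$ and $q$, and the lower bound covers only deterministic methods. Testing condition (a) is co-NP-hard in general (Coxson, 1994), so training would require parameterizations that satisfy it by construction. We have not evaluated the algorithms experimentally.

## A. Additional Lemmas and Proofs

We use Rademacher's theorem, and the fact that the Lipschitz constant of a Lipschitz map on a Euclidean space is the essential supremum of its Jacobian norm.

**Lemma 5 (From Jacobians to secants).** *Along a gate path, each $F_t$ is a bijection with $\mathrm{Lip}(F_t^{-1})\le C_t:=\max_{J\in K}\|(B_t+A_tJ)^{-1}\|$. Moreover, all $Q,Q'$ on the graph of $g$ satisfy*
$$\|\Pi_t(Q-Q')\|\ge\sigma_t\|Q-Q'\|.$$

*Proof.* Suppose $F_t$ is a bi-Lipschitz bijection. It maps null sets to null sets. So for almost every $y$, the inverse is differentiable at $y$, and $g$ is differentiable at $F_t^{-1}(y)$ with Jacobian in $K$. The chain rule gives $\mathrm{Lip}(F_t^{-1})\le C_t$.

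The constants $C_t$ are bounded and the path is uniformly continuous. Hence there is $h>0$, independent of $t$, such that $(F_{t'}-F_t)\circ F_t^{-1}$ has Lipschitz constant at most $1/2$ whenever $|t'-t|\le h$. By Banach's fixed-point theorem,
$$F_{t'}=\big(I+(F_{t'}-F_t)\circ F_t^{-1}\big)\circ F_t$$
is again a bi-Lipschitz bijection. Since $F_0=B_0$ is invertible, the first claim follows in finitely many steps.

With $G=[B_t\ A_t]$, we have $\Pi_t(x,g(x))=G^\top(GG^\top)^{-1}F_t(x)$. Thus $\Pi_t$ maps the graph bijectively onto the range of $\Pi_t$, with a Lipschitz inverse $H$. As above, at almost every point the derivative $H'$ takes values in the graph of some $J\in K$. Therefore $\sigma_t\|H'v\|\le\|\Pi_tH'v\|=\|v\|$, and $\mathrm{Lip}(H)\le1/\sigma_t$. ∎

**Proof (Theorem 1).** Invertibility and the Lipschitz bound are Lemma 5 at $t=1$. By construction, $Q=\mathrm{Solve}_k(P)$ lies on the graph of $g$ and costs $2^k$ evaluations. We show by induction that, for every $P$,
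$$\|\Pi_{t_k}(Q-P)\|\le\tfrac16\sigma_{t_k}\|Q-P\|.\tag{2}$$
For $k=0$ the left side vanishes, since $\Pi_0(u,f)=(u,0)$.

Assume (2) at level $k$, and write $\Pi=\Pi_{t_k}$, $\sigma=\sigma_{t_k}$. For any $P$ and any $Q_1$ on the graph, put
$$P'=Q_1-\Pi(Q_1-P),\quad Q_2=\mathrm{Solve}_k(P'),\quad e_j=\Pi(Q_j-P),\quad\Delta=Q_2-Q_1.$$
Then $Q_2-P'=(I-\Pi)\Delta+e_2$, so (2) gives $\|e_2\|\le\frac\sigma6(\|\Delta\|+\|e_2\|)$. Using $\sigma\le1$ and Lemma 5, we obtain
$$\|e_2\|\le\tfrac15\sigma\|\Delta\|,\qquad\sigma\|\Delta\|\le\|e_1\|+\|e_2\|.\tag{3}$$

Now take $Q_1=\mathrm{Solve}_k(P)$, so that $Q_2=\mathrm{Solve}_{k+1}(P)$, and let $X=\|Q_2-P\|$. By (2), $\|e_1\|\le\frac\sigma6(X+\|\Delta\|)$. Together with (3), this yields $\|\Delta\|\le5X/19$, and then $\|e_2\|\le\sigma X/19$.

Let $V=\int_{t_k}^{t_{k+1}}\|\dot\Pi_t\|\,dt$. Since $|\sigma_t-\sigma|\le\|\Pi_t-\Pi\|$, this piece of the path has length at least $\ln(1+V/\sigma)$. Hence $V\le(e^{1/12}-1)\sigma\le\sigma/11$, and
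$$\|\Pi_{t_{k+1}}(Q_2-P)\|\le\big(\tfrac1{19}+\tfrac1{11}\big)\sigma X\le\tfrac16\cdot\tfrac{10}{11}\sigma X\le\tfrac16\sigma_{t_{k+1}}X.$$
This proves (2).

Finally, apply (3) with $k=n$, $P=(y,0)$ and $Q_1=Q^i$. It gives $\|e_2\|\le\|e_1\|/4$. Since $\Pi_1(Q^i-P)=\frac12(F(x^i)-y,\,F(x^i)-y)$, the rate follows. ∎

**Proof (Theorem 2).** (a)⇒(b). The determinant is affine in each entry of $D$, because changing one entry changes $J(D)$ along a matrix of rank at most one. So it is positive for all patterns. Scaling $D_1$ shows that $tJ(D)$ again comes from a pattern. The straight path is therefore a gate path.

(b)⇒(c). At almost every $x$, all pre-activations $z_\nu$ and activations $\phi\circ z_\nu$ are differentiable. Secant slopes of $\phi$ lie in $[0,1]$, so there $\nabla(\phi\circ z_\nu)$ equals $\nabla z_\nu$ times a number in $[0,1]$. Thus $J_g(x)=J(D)$ for some pattern, and Theorem 1 applies.

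(c)⇒(d) is immediate.

(d)⇒(a). Suppose (a) fails. Switch neurons on one at a time, from the zero pattern to a violating one. This yields binary patterns $D,D'$, differing in one neuron, with $\det(I+J(D))>0\ge\det(I+J(D'))$. Choose the biases layer by layer so that, at $x=0$, this neuron has pre-activation $0$ and all others have $\pm1$ according to $D$. Near $0$,
$$F(x)-F(0)=Ex+v\max(a^\top x,0),\qquad E=I+J(D),\quad E+va^\top=I+J(D').$$
The determinant signs give $\lambda:=-a^\top E^{-1}v\ge1$. On the line $x=-tE^{-1}v$, the right side equals $(-t+\max(\lambda t,0))v$. This is not injective near $t=0$.

It remains to analyze Algorithm 2. Suppose $(I-MD)v=0$, and put $x=-W_mD_{m-1}v_{m-1}$. Then $v_1=W_1x$ and $v_j=W_jD_{j-1}v_{j-1}$, so $x=-J(D)x$. Hence $x=0$ and $v=0$. By compactness, $\Lambda_->0$.

In step 2, if $v_\nu=0$ for some $D_{\nu\nu}\in[0,1]$, that value is a solution. Otherwise the secant slope $(\phi(z_\nu+v_\nu)-\phi(z_\nu))/v_\nu$ is a continuous self-map of $[0,1]$ as a function of $D_{\nu\nu}$, and so has a fixed point.

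With $G=I-MD$ for the chosen pattern, we have $v=-G^\top r/\Lambda_+^2$ and, exactly,
$$R(z+v)=r+Gv=(I-GG^\top/\Lambda_+^2)\,r.$$
So $\|R\|$ contracts by the factor $1-\Lambda_-^2/\Lambda_+^2$. Let $z^*$ be the pre-activations of $F^{-1}(y)$. Secant slopes give a pattern $\bar D$ with $R(z)=(I-M\bar D)(z-z^*)$. Hence $\|z-z^*\|\le\|R(z)\|/\Lambda_-$, and the error bound follows. ∎

For Theorem 3 we work on the graph of $F$. For $0\le a<b$, an *$[a,b]$-solver* maps each $P\in\mathbb R^{2d}$ to a graph point $Q$ such that $Q-P=(u,f)$ satisfies
$$\langle f+au,f+bu\rangle\le0,\qquad\text{equivalently}\qquad\big\|f+\tfrac{a+b}2u\big\|\le\tfrac{b-a}2\|u\|.$$
It is also a solver for every larger interval, and its output satisfies $\|f\|\le b\|u\|$. We use the coordinates $\xi=f+au$ and $\zeta=f+bu$ on $\mathbb R^{2d}$.

**Lemma 6 (Doubling).** *Let $\beta,\gamma<1$ and $E:=1+\beta\gamma>0$. Suppose that all differences of graph points satisfy $\langle\xi+\beta\zeta,\zeta+\gamma\xi\rangle\ge0$. Put*
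$$a'=\frac{a-\beta b}{1-\beta},\qquad b'=\frac{b-\gamma a}{1-\gamma},$$
*and assume $0\le a'<b'$. Then two calls to an $[a,b]$-solver give an $[a',b']$-solver.*

*Proof.* Call the solver at $P$, and let $Q_1-P$ have coordinates $(\xi_1,\zeta_1)$. Call it again at $P'$, where $P'-P$ has coordinates
$$\xi'=\tfrac12\xi_1+\tfrac\beta E\zeta_1,\qquad\zeta'=\tfrac12\zeta_1+\tfrac\gamma E\xi_1.$$
Return the second output $Q_2$, and let $Q_2-P$ have coordinates $(\xi_2,\zeta_2)$. Write
$$\Phi_\pm(\xi,\zeta)=\langle\xi\pm\beta\zeta,\zeta\pm\gamma\xi\rangle=E\langle\xi,\zeta\rangle\pm\big(\gamma\|\xi\|^2+\beta\|\zeta\|^2\big).$$
Expanding both sides verifies the identity
$$\Phi_-(\xi_2,\zeta_2)+\Phi_+(\xi_2-\xi_1,\zeta_2-\zeta_1)=2E\langle\xi_2-\xi',\zeta_2-\zeta'\rangle+\frac{(1-\beta\gamma)^2}{2E}\langle\xi_1,\zeta_1\rangle.$$
Both terms on the right are nonpositive, and the $\Phi_+$ term is nonnegative. So $\Phi_-(\xi_2,\zeta_2)\le0$. The claim follows because $\Phi_-=(1-\beta)(1-\gamma)\langle f+a'u,f+b'u\rangle$. ∎

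**Proof (Theorem 3).** Write $s=\sin\theta$. Completing the square in (1) gives $\|(J_F+\lambda I)v\|\ge s\lambda\|v\|$ for $\lambda>0$. By Lemma 5 for the straight path, every difference $(u,f)$ of points on the graph of $F$ satisfies
$$\mu\|u\|\le\|f\|\le L\|u\|,\qquad\|f+\lambda u\|\ge s\lambda\|u\|\quad(\lambda>0).\tag{4}$$

*Constants.* Put $\alpha=(\pi-\theta)/3\in(0,\pi/6]$, $w=2\sin\alpha$, $h=1-\rho$ and $\Theta=\rho^2w^2-h^2$. Then
$$\rho=\frac{\sin(\pi/3-\alpha)}{\sin(\pi/3+\alpha)},\qquad h=\frac{\sin\alpha}{\sin(\pi/3+\alpha)},\qquad\frac{\rho w}h=2\sin(\pi/3-\alpha)\ge1.\tag{5}$$
The identities
$$4\sin^2(\tfrac\pi3-\alpha)+4\sin\alpha\sin(\tfrac\pi3+\alpha)=3,\qquad4\sin\alpha\sin(\tfrac\pi3-\alpha)\sin(\tfrac\pi3+\alpha)=\sin3\alpha=s$$
give
$$\Theta+hw^2=2h^2,\qquad\rho w^3=2h^2s.\tag{6}$$
Also $\ln(1/\rho)=2\,\mathrm{artanh}(\tan\alpha/\sqrt3)\ge2\alpha/\sqrt3$ and $\sin3\alpha\le3\sin\alpha$. Hence
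$$p\le\frac{\sqrt3\ln2}{2\alpha},\qquad wp<1.21,\qquad\tfrac23s\le w\le1.\tag{7}$$

*Step 1: an initial solver.* Given $P=(z,c)$, return the graph point over $x=z-(F(z)-c)/(2L)$. Then $f+2Lu=F(x)-F(z)$, so this is an $[L,3L]$-solver with two evaluations.

For an $[L,b]$-solver, take $\beta=0$ and $\gamma=-(b+L)/(2L)$. The hypothesis of Lemma 6 holds, since
$$\langle\xi,\zeta+\gamma\xi\rangle=\frac{b-L}{2L}\big(L^2\|u\|^2-\|f\|^2\big)\ge0.$$
We obtain $a'=L$ and $0<b'-L=(b-L)/(1-\gamma)\le(b-L)/2$. After $\lceil\log_2(2/w)\rceil$ doublings, we therefore have an $[L(1-w),L(1+w)]$-solver with at most $8/w$ evaluations.

*Step 2: one doubling scales the interval by $\rho$.* Let $[a,b]=[\lambda(1-w),\lambda(1+w)]$. This step uses only the last inequality in (4), so by rescaling $u$ we may assume $\lambda=1$. Choose
$$\beta=\frac{h(1-w)}{(1+\rho)w+h},\qquad\gamma=-\frac{h(1+w)}{(1+\rho)w-h}.$$
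Then $a'=\rho a$ and $b'=\rho b$. By (5), $(1+\rho)w\ge2h$. Thus $0\le\beta<1$, $\gamma<0$ and $1+\beta\gamma\ge2/3$.

The vectors $\xi+\beta\zeta$ and $\zeta+\gamma\xi$ are positive multiples of
$$(\rho w+h)(f+u)-w^2u\qquad\text{and}\qquad(\rho w-h)(f+u)+w^2u.$$
The inner product of these two vectors is
$$\Theta\|f\|^2+2(\Theta+hw^2)\langle f,u\rangle+(\Theta+2hw^2-w^4)\|u\|^2.\tag{8}$$
Note that $(\Theta+hw^2)^2-\Theta(\Theta+2hw^2-w^4)=\rho^2w^6$.

If $\theta>\pi/2$, then $\Theta>0$. By (6), expression (8) equals
$$\Theta\big(\|f+\lambda'u\|^2-s^2\lambda'^2\|u\|^2\big),\qquad\lambda'=2h^2/\Theta,$$
which is nonnegative by (4). If $\theta=\pi/2$, then (8) equals $\langle f,u\rangle$, which is nonnegative by letting $\lambda\to\infty$ in (4). So Lemma 6 applies.

Let $k=e^{-1/p}$, and let $n$ be the least integer with $\rho^nL(1+w)\le k\mu$. Since $\rho^{-p}=2$, we have $2^n\le2e^{1+wp}\kappa^p$. After $n$ doublings we have a solver with $b\le k\mu$ that costs at most $146\kappa^p/w$ evaluations.

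*Step 3: the outer iteration.* Given $x$ with residual $r=F(x)-y$, call this solver at $(x,\,F(x)-(1-k^2)r)$. Let $(x',F(x'))$ be the output, and put $\Delta=F(x')-F(x)$. Then
$$\|\Delta+(1-k^2)r\|\le k\mu\|x'-x\|\le k\|\Delta\|.$$
Squaring and dividing by $1-k^2$ gives $\|r+\Delta\|\le k\|r\|$. Hence $\lceil p\ln(1/\delta)\rceil\le2.66\ln(1/\delta)/w$ calls suffice. By (7), the total number of evaluations is at most
$$1+874\,\kappa^ps^{-2}\ln(1/\delta)\le900\,\kappa^ps^{-2}\ln(1/\delta).\qquad∎$$

For Theorem 4, keep $s=\sin\theta$ and let $S=\{z\in\mathbb C:\mu\le|z|\le L,\ |\arg z|\le\theta\}$.

**Lemma 7 (Polynomials on an annular sector).** *Every complex polynomial $\chi$ of degree at most $N$ satisfies*
$$|\chi(0)|\le\exp\Big(\frac{32}{\pi^2}Ns^2\kappa^{-q}\Big)\max_S|\chi|.$$

*Proof.* Scale so that $L=1$ and $\max_S|\chi|=1$. Put $U=\ln|\chi|$ and $\varepsilon=\pi-\theta$.

Let $G(\zeta)=\ln|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. It is even, so
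$$U(z)-\frac N2\ln|z|-N\,G\Big(\frac{z^{1/2}-z^{-1/2}}{2i\sin(\theta/2)}\Big)$$
is well defined. This function is subharmonic off the arc $\{e^{it}:|t|\le\theta\}$, bounded above near $0$ and $\infty$, and nonpositive on the arc. By the maximum principle it is nonpositive everywhere. On the unit circle, and hence in the unit disc,
$$U\le N\,G\big(1/\sin(\theta/2)\big)=N\,\mathrm{arsinh}\cot(\theta/2)\le Ns.$$

Let $M=\max(0,\max_{|z|=\mu}U)$. We claim that $M\le(64/\pi^2)Ns\mu^q$. If $\mu^q\ge\pi/8$, this follows from $M\le Ns$.

Otherwise, consider $\omega(\zeta)=\frac4\pi\mathrm{Re}\arctan\zeta$ on the right half of the unit disc. It is harmonic, equals $0$ on the diameter and $1$ on the semicircle, and satisfies $0\le\omega\le4|\zeta|/\pi$. On the gap $\{\mu<|z|<1,\ |\arg(-z)|<\varepsilon\}$, the maximum principle gives
$$U(z)\le Ns\,\omega\big((-z)^q\big)+M\,\omega\big((-\mu/z)^q\big).$$
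Choose $r\in(\mu,1)$ with $r^q=8\mu^q/\pi$. Since $U\le0$ on $S$, we get $U\le(32/\pi^2)Ns\mu^q+M/2$ on the whole circle $|z|=r$, and hence inside it. This proves the claim.

Finally, the mean value inequality on $|z|=\mu$ gives $U(0)\le M\varepsilon/\pi\le Ms/2$. ∎

**Proof (Theorem 4).** Put $\delta_N=\exp(-4Ns^2\kappa^{-q})$, and take $x^0=y=0$. We construct a smooth member of the class with $\|F(0)\|=1$ on which the output has residual at least $\delta_N$. This gives $\delta\ge\delta_N$, which is the claim.

*Step 1: a hard matrix.* The interior of $S$ is dense in $S$, and $32/\pi^2<4$. By Lemma 7 and compactness, there is a finite set $Z\subset\mathrm{int}\,S$ with $\delta_N|\chi(0)|\le\max_Z|\chi|$ for all $\chi$ of degree at most $N$. By Hahn–Banach, $\chi(0)=\sum_{z\in Z}c_z\chi(z)$ for fixed coefficients with $\sum|c_z|\le1/\delta_N$.

Regard $T=\mathrm{diag}(z)_{z\in Z}$ as a real operator on $\mathbb C^Z=\mathbb R^n$. Let $b$ be the unit vector with entries $(|c_z|/\sum|c_{z'}|)^{1/2}$. By Cauchy–Schwarz, every real $\chi$ of degree at most $N$ with $\chi(0)=1$ satisfies
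$$\|\chi(T)b\|\ge\sum_zb_z^2|\chi(z)|\ge\delta_N.\tag{9}$$
Since $T$ is invertible, (9) shows that $b,Tb,\dots,T^Nb$ are linearly independent. Choose an orthonormal basis $e_1,\dots,e_n$ such that
$$E_k:=\mathrm{span}(e_1,\dots,e_k)=\mathrm{span}(b,\dots,T^{k-1}b)\qquad(k\le N+1).$$

*Step 2: the oracle.* Let $d=n+N+1$ and $c=\sqrt{\mu L}$. For a linear isometry $V:\mathbb R^n\to\mathbb R^d$, put
$$F_V(x)=V(TV^\top x-b)+c\,(x-VV^\top x).$$
We may assume that the method makes exactly $N$ queries. When it queries $x_k$, choose the unit vector $Ve_k$ orthogonal to $x_1,\dots,x_k$ and to the earlier columns. After it outputs $x_{N+1}$, choose the remaining columns orthogonal to all of $x_1,\dots,x_{N+1}$.

Then $V^\top x_k\in E_{k-1}$, so $F_V(x_k)$ is determined by $Ve_1,\dots,Ve_k$. Answer the query with this value, first derivative $cI$, and all higher derivatives zero. Since $V^\top x_{N+1}\in E_N$, inequality (9) gives $\|F_V(x_{N+1})\|\ge\delta_N$. Also $\|F_V(0)\|=1$.

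*Step 3: realizing the answers.* For $\tau\in[0,1]$, put
$$T_\tau=V\,\mathrm{diag}(z^\tau c^{1-\tau})\,V^\top+c\,(I-VV^\top).$$
This path joins $cI$ to the Jacobian of $F_V$. Each $T_\tau$ is normal, with eigenvalues $\lambda_j\in\mathrm{int}\,S$. Expand $v\ne0$ in a unitary eigenbasis. Since $\cos\theta\le0$, Cauchy–Schwarz gives
$$\langle T_\tau v,v\rangle=\sum_j\mathrm{Re}\,\lambda_j\,|v_j|^2>\cos\theta\sum_j|\lambda_j||v_j|^2\ge\cos\theta\,\|T_\tau v\|\,\|v\|.$$
The singular values lie in $(\mu,L)$, so all inequalities in (1) are strict. By compactness, there is $\eta>0$ such that (1) holds for every matrix within $\eta$ of this path.

Take disjoint closed balls of a common radius $r_0$ around the distinct points $\bar x$ among $0,x_1,\dots,x_{N+1}$. Choose a smooth function $\tau:[0,r_0]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $r_0$, with
$$r|\tau'(r)|\max_\tau\|\partial_\tau T_\tau\|\le\eta.$$
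This is possible because $\int_0^{r_0}dr/r=\infty$. Inside each ball define
$$F(x)=F_V(\bar x)+T_{\tau(\|x-\bar x\|)}(x-\bar x),$$
and elsewhere put $F=F_V$.

The map $F$ is smooth and its Jacobians are within $\eta$ of the path, so $F\in\mathcal F(\mu,L,\theta)$. It produces exactly the answers of Step 2, and it agrees with $F_V$ at $0$ and at $x_{N+1}$. ∎
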